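# Laplace-Transform Networks Are Continuous Across Graph Resolutions at a Sharp, Size-Independent Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Koke et al. (2026) proved that graph neural networks built on Laplace transforms of the heat kernel assign nearby embeddings to a graph and to its coarse-grained version. Their bound is a constant times an $\ell^2$ distance $\delta$ between heat kernels. We show that for message passing this constant must depend on the graph: at feature dimension $d\ge3$, the best graph-independent bound has order $\delta^{2/d}$. We then recover a linear, graph-independent bound by comparing heat kernels in $\ell^q$ with $q>d$. We prove that coarse-graining changes the heat flow in $\ell^q$ by $O(q\rho)$ at all times, where $\rho$ is the largest ratio between the exit rate and the spectral gap of a cluster. For $n$ clusters, the embeddings therefore differ by $O\big((1+\min\{d,\log n\})\rho\big)$, plus an explicit term for the smoothing of the input. A matching lower bound shows that this rate is optimal in all of these parameters at once.

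## 1 Introduction

Graph neural networks (GNNs) are often trained on one discretization of an object and applied to another. Guarantees for this practice exist for perturbed edge weights (Gama et al., 2020), for graphs approximating a common space or graphon (Levie et al., 2021; Ruiz et al., 2020), and for graphs that are close in cut distance (Levie, 2023). Appendix A discusses the closest work in more detail.

Koke et al. (2026) observed that standard architectures have no such guarantee when tightly connected clusters are merged into single nodes. They proposed propagating along Laplace transforms of the heat kernel. Their main result, Theorem 7.1, bounds the resulting change of the embedding by a multiple of an $\ell^2$ heat kernel distance. On a fixed node set, it shows that embeddings converge as the weights inside clusters grow.

To compare resolutions of large graphs, one needs a bound that does not deteriorate with the graph. In this work we determine the optimal such bound. It cannot be obtained from the $\ell^2$ distance, and it rests on a new estimate for coarse-grained heat flow.

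Our **contributions** are as follows:

- We show that the earlier bound **has no graph-independent constant**, even for one fixed message passing network with three features (Theorem 3.1).
- We prove a **coarse-graining estimate for heat kernels in $\ell^q$**. It is uniform in time and in the graph, and it grows only linearly in $q$ (Theorem 5.1).
- We prove a **strengthened continuity theorem** that contains the earlier one and gives an explicit first-order rate with graph-independent constants (Theorem 6.1).
- We prove a **matching lower bound** for heat kernels, resolvent powers and all other mixtures of heat kernels (Theorem 6.2).

## 2 Graphs and Laplace-Transform Networks

### 2.1 Graphs and their Coarse Versions

A graph $G$ has a finite node set $V$, node weights $\mu_v>0$ and symmetric edge weights $A_{vu}\ge0$. Its Laplacian is
$$(Lf)_v=\mu_v^{-1}\sum_uA_{vu}(f_v-f_u).$$
Dividing all weights by the total mass does not change $L$, so we assume $\sum_v\mu_v=1$. We write $|\cdot|$ for Euclidean norms and $\|f\|_q=(\sum_v\mu_v|f_v|^q)^{1/q}$. Operator norms $\|\cdot\|_{p\to q}$ refer to real scalar signals. The matrix $e^{-tL}$ is stochastic and self-adjoint, so it contracts every $\ell^q$.

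Partition $V$ into $n$ clusters, and let $[v]$ be the cluster of $v$. The coarse graph $\underline G$ has the clusters as nodes, with weights
$$\underline\mu_a=\sum_{v\in a}\mu_v,\qquad \underline A_{ab}=\sum_{v\in a,\,u\in b}A_{vu}.$$
The map $J^\downarrow$ takes $\mu$-averages over clusters, and $J^\uparrow$ extends a coarse signal by constants. Put $P=J^\uparrow J^\downarrow$ and $Q=I-P$. Write $L=L_{\rm in}+L_{\rm out}$, where $L_{\rm in}$ uses the edges within clusters and $L_{\rm out}$ the edges between them. Then
$$L_{\rm in}J^\uparrow=0,\qquad J^\downarrow L_{\rm in}=0,\qquad \underline L=J^\downarrow L_{\rm out}J^\uparrow .$$

**Definition 2.1.** The *exit rate* of a cluster $a$ is $\Lambda_a=\max_{v\in a}\mu_v^{-1}\sum_{u\notin a}A_{vu}$. If $a$ has at least two nodes, its *gap* $\lambda_a$ is the smallest eigenvalue of $L_{\rm in}$ on mean-zero signals on $a$. For $\rho,\lambda>0$, the partition is *$(\rho,\lambda)$-separated* if every cluster with at least two nodes satisfies
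$$\Lambda_a\le\rho\,\lambda_a\qquad\text{and}\qquad\lambda_a\ge\lambda .$$

The ratio $\|L_{\rm out}\|_{2\to2}/\min_a\lambda_a$ used by Koke et al. (2026, Appendix H) dominates every $\Lambda_a/\lambda_a$. Our condition is weaker, since it compares each cluster only with itself.

### 2.2 Networks

A *filter* is a function $\psi(x)=\int e^{-tx}\,\hat\psi(dt)$, where $\hat\psi$ is a finite signed measure on $[0,\infty)$. We normalize its total variation to be at most one. We call $\psi$ a *heat mixture* if $\hat\psi$ is a probability measure on $(0,\infty)$. Examples are $e^{-sx}$ and $(1+sx)^{-k}$ with $s,k>0$.

Given filters $\psi_1,\dots,\psi_M$ and an input with $|X_v|\le1$, a *network* computes
$$
\begin{aligned}
h^{(0)}_v&=\gamma_0\Big(\sum_i(\psi_i(L)XW_i)_v\Big),\\
h^{(k)}_v&=\gamma_k\Big(h_v^{(k-1)},\ \sum_i\sum_u\psi_i(L)_{vu}\,\phi_{k,i}\big(h^{(k-1)}_v,h^{(k-1)}_u\big)\Big),\qquad 1\le k\le K,\\
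F&=\sum_v\mu_v\,\gamma_{\rm out}\big(h_v^{(K)}\big).
\end{aligned}\tag{1}
$$
All maps $W_i,\gamma_k,\gamma_{\rm out},\phi_{k,i}$ are $B$-Lipschitz in each argument, and their values at the origin have norm at most $B$. Running the same network on $\underline G$ with input $J^\downarrow X$ gives $\underline h^{(k)}$ and $\underline F$.

Throughout, **$C_\theta$ denotes a constant depending only on $K$, $M$ and $B$**. It depends neither on the graph nor on the widths.

The network has *receiver dimension at most $d$* if each message function satisfies $\phi(x,y)=\phi(Ox,y)$ for some orthogonal projection $O$ of rank at most $d$. The largest hidden width is always an admissible $d$.

**Spectral networks.** These have $\phi_{k,i}(x,y)=yW_{k,i}$. Hence $d=0$ at every width.

**Message passing networks.** The architecture of Koke et al. (2026) is the case $M=1$, $h^{(0)}=\psi(L)X$ and $\gamma_k(x,y)=y$. For both types of network, their readout $\gamma_{\rm out}$ is the entrywise absolute value.

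**Basic networks.** Our lower bounds use only two special cases of their architectures, which we call *basic*. The first is $F=\|\psi(L)X\|_1$ with scalar input. The second is
$$h=\psi(L)X,\qquad F=\sum_v\mu_v\Big|\sum_u\psi(L)_{vu}\,\phi(h_v,h_u)\Big|,\tag{2}$$
where $\phi:\mathbb R^d\times\mathbb R^d\to[0,1]$ is $1$-Lipschitz in each argument.

## 3 The Limitation: Constants That Depend on the Graph

Put $E_i=\psi_i(L)-J^\uparrow\psi_i(\underline L)J^\downarrow$ and
$$\delta=\max_i\int\big\|e^{-tL}-J^\uparrow e^{-t\underline L}J^\downarrow\big\|_{2\to2}\,|\hat\psi_i|(dt),\qquad \delta_q=\max_i\|E_i\|_{\infty\to q}.$$
The numbers $\delta_q$ increase with $q$, and $\delta_2\le\delta\le2$.

Theorem 7.1 of Koke et al. (2026) reads $|F-\underline F|\le C\delta$. For message passing, its proof bounds absolute row sums of a matrix by the operator norm. This costs a factor that depends on the node set and its weights. The factor does not affect convergence on a fixed node set, but it cannot be removed.

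**Theorem 3.1.** *Fix a heat mixture $\psi$, an integer $d\ge3$ and $\rho,\lambda>0$.*

*(a) There are $c>0$ and a sequence of graphs with $(\rho,\lambda)$-separated partitions, inputs and networks (2), along which $0<\delta\to0$ and $|F-\underline F|\ge c\,\delta^{2/d}$.*

*(b) There are a single network (2) and such a sequence of graphs and inputs along which $0<\delta\to0$ and $|F-\underline F|\ge\delta^{2/d+o(1)}$. In particular, $|F-\underline F|/\delta\to\infty$, and $|F-\underline F|/\delta_q\to\infty$ for every $1\le q<d$.*

The proof is in Appendix D.2.

## 4 The Cause: Each Receiver Selects Its Own Signal

A spectral layer applies $E_i$ to one signal. In a message passing layer, node $v$ applies $E_i$ to the signal $u\mapsto\phi(h_v,h_u)$, which changes with $v$.

Suppose the receivers fall into $k$ classes $V_c$, and class $c$ uses a signal $f_c$ with $\|f_c\|_\infty\le1$. For any operator $E$, Hölder's inequality gives
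$$\sum_{c=1}^k\|\mathbf 1_{V_c}Ef_c\|_1\le\sum_{c=1}^k\mu(V_c)^{1-1/q}\,\|E\|_{\infty\to q}\le k^{1/q}\,\|E\|_{\infty\to q}.\tag{3}$$

At feature resolution $2^{-j}$ there are about $2^{jd}$ classes, and a Lipschitz message varies by about $2^{-j}$. This scale thus carries the factor $2^{j(d/q-1)}$, which is summable exactly when $q>d$. So we need heat kernel estimates for large $q$, and their growth in $q$ determines the final dependence on $d$.

## 5 The Remedy: Comparing Heat Kernels in $\ell^q$

**Theorem 5.1.** *For every $(\rho,\lambda)$-separated partition, every integer $q\ge2$ and every $t\ge0$,*
$$\big\|J^\downarrow e^{-tL}J^\uparrow-e^{-t\underline L}\big\|_{q\to q}\le C_0\,q\rho,\tag{4}$$
$$\big\|e^{-tL}J^\uparrow-J^\uparrow e^{-t\underline L}\big\|_{\infty\to q}\le C_0\,q\rho .\tag{5}$$
*One may take $C_0=15000$.*

Interpolating between an $\ell^2$ bound of order $\rho$ and the trivial $\ell^\infty$ bound would give only $\rho^{2/q}$. We argue differently. We magnify the coarse-graining error by a factor of order $1/(q\rho)$ and pair it with the coarse solution, which gives a signal with values in $\mathbb R^2$. The $q$-th power of its norm, plus a correction for the fluctuations inside clusters, is nonincreasing in time. Appendix B contains the proof.

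## 6 The Result: Sharp Scale Continuity

### 6.1 Upper Bounds

For receiver dimension at most $d$ and at most $n$ clusters, put
$$\kappa=1+\min\{d,\log n\}.$$

**Theorem 6.1 (Main theorem).** *Consider any network (1), any graph and any partition.*

*(a) For every $1\le q<\infty$,*
$$|F-\underline F|\le C_\theta\,n^{1/q}\,\delta_q,\qquad\text{and}\qquad |F-\underline F|\le C_\theta\,\frac q{q-d}\,\delta_q\quad\text{if }q>d.$$

*(b) If $d\ge3$, then $|F-\underline F|\le C_\theta\,\delta^{2/d}$.*

*(c) If the partition is $(\rho,\lambda)$-separated, then*
$$|F-\underline F|\le C_\theta\Big(\min\{1,\kappa\rho\}+\max_i\int e^{-\lambda t}\,|\hat\psi_i|(dt)\Big).\tag{6}$$

*The same bounds hold for the node-level error $\|h^{(K)}-J^\uparrow\underline h^{(K)}\|_1$.*

The proof is in Appendix C.

Part (a) with $q=2$ recovers the theorem of Koke et al. (2026), with the explicit constant $C_\theta\sqrt n$. The factor $\sqrt n$ disappears when $d\le1$. For spectral networks, (a) also replaces $\delta$ by the smaller quantity $\delta_1$, which is equivalent to a cut norm. For $d\ge3$, Theorem 3.1 shows that neither the threshold $d$ in (a) nor the exponent in (b) can be improved.

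Part (c) involves no heat kernel distance. Its right-hand side is computed from the individual clusters.

### 6.2 Optimality

For a single heat mixture, the last term of (6) equals $\psi(\lambda)$.

**Theorem 6.2.** *For every heat mixture $\psi$ there is $c_\psi>0$ with the following property. For all integers $d\ge0$, $n\ge3$ and all $\rho,\lambda>0$, there are a graph, a $(\rho,\lambda)$-separated partition into at most $n$ clusters, an input and a basic network of receiver dimension at most $d$ such that*
$$|F-\underline F|\ge c_\psi\big(\min\{1,\kappa\rho\}+\psi(\lambda)\big).$$

The proof is in Appendix D.3. Thus (6) is the exact order of the worst-case error, jointly in $d$, $n$, $\rho$ and $\lambda$.

### 6.3 Two Changes of Resolution

**Corollary 6.3.** *Suppose each filter is $e^{-jx}$ or $(1+x)^{-j}$ for some $j\ge1$.*

*(a) Start from a $(\rho,\lambda)$-separated partition and multiply all edge weights inside clusters by $\omega$. Then*
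$$|F_\omega-\underline F|\le C_\theta\,\frac{(1+d)\rho+1/\lambda}{\omega}.$$

*(b) In an unweighted graph, let every cluster be a $k$-clique, and let each node have at most $D_0\ge1$ neighbours outside its clique. Then $|F-\underline F|\le C_\theta(1+d)D_0/k$.*

*Proof.* The partitions are $(\rho/\omega,\omega\lambda)$-separated and $(D_0/k,k)$-separated, respectively. Each filter is a heat mixture with $\psi(x)\le1/x$. Apply (6). ∎

For comparison, inserting a rate $\delta=O(1/\omega)$ into the optimal $\ell^2$ bound of Theorem 6.1(b) gives only $\omega^{-2/d}$. The coupling that guarantees error $\epsilon$ on graphs of every size thus drops from order $\epsilon^{-d/2}$ to order $d/\epsilon$. Corollary 6.3(b) concerns clique expansions, which Koke et al. (2026) study numerically and in which the node set grows.

## 7 Discussion

We determined how far coarse-graining can move the embedding of a Laplace-transform network. The error is of first order in $\rho$, uniformly over graphs. Letting messages depend on the receiver costs exactly the factor $1+\min\{d,\log n\}$.

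Our results concern undirected graphs and bounded inputs. The constant $C_\theta$ may grow exponentially with depth, as in the earlier theorem, and we have not optimized $C_0$. We do not settle the endpoint $q=d$, or the exact modulus in terms of $\delta$ for $d=2$. The lower bounds use worst-case Lipschitz messages and make no claim about typical trained networks.

## Appendix A: Related Work and Origins of the Methods

**Scale continuity and large coupling (Koke et al., 2026; Koke, 2026a,b).** The architectures, the comparison through $J^\uparrow$ and $J^\downarrow$, and the layer-wise error decomposition in Appendix C come from Koke et al. The other two papers prove resolvent convergence in Hilbert space norms, including first-order rates and directed graphs. We add the $\ell^q$ estimate, the graph-independent treatment of Lipschitz messages, and the lower bounds.

**Continuity in graph limit metrics (Levie, 2023; Rauchwerger and Levie, 2025; Amran et al., 2026).** The first two works prove Lipschitz continuity in cut distance for bounded kernels. Their messages are finite sums of products of a receiver function and a sender function, and the constant depends on the number of terms. The third work treats sparse graphs in an action metric. We consider arbitrary Lipschitz messages and rates under cluster collapse.

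**Coarsening guarantees (Loukas, 2019; Joly and Keriven, 2024; Joly et al., 2026).** These works control coarse Laplacians and linear propagation on a preserved subspace of signals, through a restricted spectral approximation constant.

**Effective dynamics of Markov chains (Hilder and Sharma, 2024; Hilder et al., 2026).** This line of work is the closest to Theorem 5.1. Hilder and Sharma compare the same two flows in relative entropy, and they allow nonreversible chains. They assume a logarithmic Sobolev inequality on the clusters, and their constants depend on the chain. Theorem 5.1 needs reversibility, but it uses only spectral gaps and has an absolute constant.

**Borrowed tools.** Lemma B.1 is a known type of $\ell^p$ Poincaré inequality (Cattiaux et al., 2010; Heilman et al., 2017), and we include a proof for completeness. Using the convexity of $|Z|^q$ on $\mathbb R^2$ to absorb a perturbation is inspired by Carbonaro and Dragičević (2020). Inequality (12) is a change-of-shift estimate in the spirit of Diening and Kreuzer (2008). The multiscale decomposition in Lemma C.1 is the chaining method of Dudley (1969).

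## Appendix B: Heat Kernel Comparison and Proof of Theorem 5.1

Throughout this appendix the partition is $(\rho,\lambda)$-separated and $q\ge2$ is an integer. Write $x^{\langle\alpha\rangle}=\operatorname{sgn}(x)|x|^\alpha$. For $k\ge2$, Cauchy–Schwarz applied to $\int_y^x|u|^{k/2-1}du$ gives the Stroock–Varopoulos inequality
$$k\,(x^{\langle k-1\rangle}-y^{\langle k-1\rangle})(x-y)\ge2\,(x^{\langle k/2\rangle}-y^{\langle k/2\rangle})^2.\tag{7}$$

### B.1 Relaxation inside Clusters

**Lemma B.1.** *Let $a$ be a cluster with at least two nodes. If $s$ has mean zero on $a$ and $k\ge2$, then*
$$k\sum_{v\in a}\mu_v\,s_v^{\langle k-1\rangle}(L_{\rm in}s)_v\ge\tfrac25\lambda_a\sum_{v\in a}\mu_v|s_v|^k .$$

*Proof.* Put $u=s^{\langle k/2\rangle}$, and take expectations under the normalized weights on $a$. By (7) and the definition of $\lambda_a$, the left side is at least $2\lambda_a\underline\mu_a\operatorname{Var}u$. It therefore suffices to show $(\mathbb Eu)^2\le4\operatorname{Var}u$.

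If $\mathbb Eu\ne0$, rescale $s$ so that $\mathbb Eu=1$. For $0<\alpha\le1$ and real $x$ we have $1-x^{\langle\alpha\rangle}\le2|1-x|$, as one checks separately for $x\ge1$, $0\le x\le1$ and $x<0$. Taking $\alpha=2/k$ gives
$$1=\mathbb E(1-s)\le2\,\mathbb E|1-u|\le2\sqrt{\operatorname{Var}u}.\qquad∎$$

**Lemma B.2.** *For all $t\ge0$, we have $\|Qe^{-tL}-e^{-tL_{\rm in}}Q\|_{\infty\to q}\le10\,q\rho$.*

*Proof.* Let $\|f\|_\infty\le1$ and $g(t)=e^{-tL}f$. Since $Q$ commutes with $L_{\rm in}$, Duhamel's formula gives
$$Qg(t)-e^{-tL_{\rm in}}Qf=-\int_0^te^{-(t-\tau)L_{\rm in}}\,QL_{\rm out}\,g(\tau)\,d\tau .$$
Both sides vanish on singleton clusters. On any other cluster $a$, the signal $QL_{\rm out}g$ has mean zero and is bounded by $4\Lambda_a$. By Lemma B.1, $e^{-\tau L_{\rm in}}$ contracts the $\ell^q(a)$ norm of mean-zero signals by the factor $e^{-2\lambda_a\tau/(5q)}$. So the right side has $\ell^q(a)$ norm at most
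$$4\Lambda_a\cdot\frac{5q}{2\lambda_a}\,\underline\mu_a^{1/q}\le10q\rho\,\underline\mu_a^{1/q}.$$
Sum the $q$-th powers over $a$. ∎

### B.2 Pointwise Inequalities

For $Z,Z'\in\mathbb R^2$, put
$$\Phi(Z)=|Z|^q,\qquad D(Z,Z')=\langle\nabla\Phi(Z)-\nabla\Phi(Z'),Z-Z'\rangle\ge0 .$$
For $m,s\ge0$, put
$$H(m,s)=(m+s)^q-m^q-qm^{q-1}s=\sum_{k=2}^q\binom qk m^{q-k}s^k,$$
with the convention $0^0=1$. Write $H'=\partial_sH$. The sum shows $\partial_mH\ge0$, and the closed form shows $\partial_mH=H'-q(q-1)m^{q-2}s$. Hence
$$0\le\partial_mH\le H'.\tag{8}$$

**Lemma B.3.** *Let $m=|Z|$, $m'=|Z'|$ and $D=D(Z,Z')$. For all $\zeta\in\mathbb R^2$ and $s,\tau,\tau'\ge0$,*
$$\langle\nabla\Phi(Z')-\nabla\Phi(Z),\zeta\rangle\le D+H(m,|\zeta|),\tag{9}$$
$$H'(m,s)\big(|Z-Z'|+\tau+\tau'\big)\le24q\,\big[H(m,s)+H(m,\tau)+H(m',\tau')+D\big].\tag{10}$$

*Proof.* Convexity gives
$$\Phi(Z+\zeta)\ge\Phi(Z')+\langle\nabla\Phi(Z'),Z+\zeta-Z'\rangle,\qquad\Phi(Z')\ge\Phi(Z)+\langle\nabla\Phi(Z),Z'-Z\rangle .$$
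Adding these shows that the left side of (9) is at most $D+[\Phi(Z+\zeta)-\Phi(Z)-\langle\nabla\Phi(Z),\zeta\rangle]$. The Hessian of $\Phi$ at a point $Y$ has norm $q(q-1)|Y|^{q-2}$. By Taylor's formula, the bracket is at most
$$\int_0^1(1-t)\,q(q-1)(m+t|\zeta|)^{q-2}|\zeta|^2\,dt=H(m,|\zeta|).$$
This proves (9).

For (10), let $\chi(m,\tau)=\max\{m,\tau\}^{q-2}\tau^2$. The terms $k=2$ and $k=q$ of $H$ show that $\chi\le H$. We establish three estimates.

*First,*
$$H'(m,s)\,\tau\le6q\,\big[H(m,s)+\chi(m,\tau)\big].\tag{11}$$
Indeed, with $\eta_k=k\tau/(6q)$ we have $ks^{k-1}\tau=6q\,s^{k-1}\eta_k\le6q(s^k+\eta_k^k)$. Since $\binom qk\le(eq/k)^k$, we also have $\binom qk m^{q-k}\eta_k^k\le2^{-k}\chi(m,\tau)$. Multiply the first inequality by $\binom qk m^{q-k}$ and sum over $k$.

*Second,* $\chi(m,\tfrac12|Z-Z'|)\le D$. This follows from $\tfrac12|Z-Z'|\le\max\{m,m'\}$ and the identity
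$$D=\tfrac q2(m^{q-2}+m'^{\,q-2})|Z-Z'|^2+\tfrac q2(m^{q-2}-m'^{\,q-2})(m^2-m'^{\,2}).$$

*Third,*
$$\chi(m,\tau')\le2H(m',\tau')+D.\tag{12}$$
If $m\le\max\{m',\tau'\}$, then $\chi(m,\tau')\le\chi(m',\tau')$ and (12) holds. Otherwise,
$$\sqrt{\chi(m,\tau')}\le m'^{\,q/2-1}\tau'+(m^{q/2-1}-m'^{\,q/2-1})\,m\le\sqrt{\chi(m',\tau')}+(m^{q/2}-m'^{\,q/2}).$$
By $\langle Z,Z'\rangle\le mm'$ and (7),
$$D\ge q(m^{q-1}-m'^{\,q-1})(m-m')\ge2(m^{q/2}-m'^{\,q/2})^2 .$$
Squaring the previous display now gives (12).

To obtain (10), apply (11) to each of the four numbers $\tfrac12|Z-Z'|$, $\tfrac12|Z-Z'|$, $\tau$ and $\tau'$. Bound the resulting values of $\chi$ by $D$, $D$, $H(m,\tau)$ and the right side of (12), respectively. ∎

### B.3 Proof of Theorem 5.1

Put $N=1/(7000q\rho)$. If $N<1$, the left side of (4) is at most $2\le14000q\rho$. So assume $N\ge1$.

**Setup.** Fix a coarse signal $f$, and define
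$$g=e^{-tL}J^\uparrow f,\qquad z=e^{-t\underline L}f,\qquad y=J^\downarrow g-z,\qquad Z=(z,Ny),\qquad s=4N\,Qg .$$
With $e_2=(0,1)$, these satisfy
$$\dot Z=-\underline LZ-\tfrac14(J^\downarrow L_{\rm out}s)\,e_2,\qquad\dot s=-L_{\rm in}s-4N\,QL_{\rm out}g,\tag{13}$$
with $Z(0)=(f,0)$ and $s(0)=0$.

Let $\sum'$ denote summation over ordered pairs $(v,u)$ in different clusters. Write $H_v=H(|Z_{[v]}|,|s_v|)$, and define $H'_v$ likewise. Put
$$\mathcal D={\sum}'A_{vu}\,D(Z_{[v]},Z_{[u]}),\qquad\mathcal H=\sum_v\mu_vH_v,\qquad\mathcal S=\sum_v\mu_v\Lambda_{[v]}H_v .$$
By the definition of $\Lambda_a$ and the symmetry of $A$,
$${\sum}'A_{vu}H_v={\sum}'A_{vu}H_u\le\mathcal S,\qquad{\sum}'A_{vu}(PH)_v\le\mathcal S.\tag{14}$$
We will show that $\|Z\|_q^q+\rho\mathcal H$ is nonincreasing.

**The coarse part.** By (13) and summation by parts,
$$\frac d{dt}\|Z\|_q^q=-\tfrac12\mathcal D+\tfrac14{\sum}'A_{vu}\big\langle\nabla\Phi(Z_{[u]})-\nabla\Phi(Z_{[v]}),\,s_ve_2\big\rangle .$$
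Inequalities (9) and (14) give
$$\frac d{dt}\|Z\|_q^q\le-\tfrac14\mathcal D+\tfrac14\mathcal S.\tag{15}$$

**The fluctuations.** Put
$$\xi_{vu}=|Z_{[v]}-Z_{[u]}|+|s_v|+|s_u|,\qquad\beta_v=\mu_v^{-1}\sum_{u\notin[v]}A_{vu}\,\xi_{vu}.$$
Since $g=J^\uparrow(z+y)+s/(4N)$ and $N\ge1$, we have $4N|g_v-g_u|\le6N\xi_{vu}$. Together with (13), this gives
$$|(\dot s+L_{\rm in}s)_v|\le6N(\beta+P\beta)_v,\qquad|\dot Z_{[v]}|\le(P\beta)_v .$$

The function $\mathcal H$ is locally Lipschitz in $t$, so we may differentiate it almost everywhere. Consider first the contribution of the term $-L_{\rm in}s$ in $\dot s$. On each cluster, $H_v$ is a nonnegative combination of the powers $|s_v|^k$, with coefficients that do not depend on $v$. Also $H_v=H'_v=0$ on singletons. By Lemma B.1 and $\lambda_a\ge\Lambda_a/\rho$, this contribution is at most $-\frac2{5\rho}\mathcal S$.

By (8), all remaining contributions to $\dot{\mathcal H}$ add up to at most
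$$7N\sum_v\mu_vH'_v\,(\beta+P\beta)_v=7N{\sum}'A_{vu}\,(H'+PH')_v\,\xi_{vu}.$$
For every $w\in[v]$, inequality (10) gives
$$H'_w\,\xi_{vu}\le24q\,\big[H_w+H_v+H_u+D(Z_{[v]},Z_{[u]})\big].$$
Use this once with $w=v$ and once averaged over $w\in[v]$. By (14),
$$\dot{\mathcal H}\le-\frac2{5\rho}\mathcal S+168\,qN\,(6\mathcal S+2\mathcal D).\tag{16}$$

**Conclusion.** Since $qN\rho=1/7000$, inequalities (15) and (16) give
$$\frac d{dt}\big(\|Z\|_q^q+\rho\mathcal H\big)\le\Big(-\frac14+\frac{336}{7000}\Big)\mathcal D+\Big(\frac14-\frac25+\frac{1008}{7000}\Big)\mathcal S\le0 .$$
Therefore $N\|y\|_q\le\|Z\|_q\le\|f\|_q$. This proves (4) with constant $14000$.

For (5), write
$$e^{-tL}J^\uparrow-J^\uparrow e^{-t\underline L}=J^\uparrow\big(J^\downarrow e^{-tL}J^\uparrow-e^{-t\underline L}\big)+Qe^{-tL}J^\uparrow .$$
Apply (4) to the first term. Since $QJ^\uparrow=0$, Lemma B.2 bounds the second by $10q\rho$. ∎

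## Appendix C: Stability of Embeddings and Proof of Theorem 6.1

We use Grothendieck's inequality (see Alon and Naor, 2006). For every real matrix $(b_{vu})$ and all Euclidean vectors $x_v,y_u$ of norm at most one,
$$\sum_{v,u}b_{vu}\langle x_v,y_u\rangle\le2\max_{\epsilon_v,\epsilon'_u\in\{\pm1\}}\sum_{v,u}b_{vu}\epsilon_v\epsilon'_u .$$
By duality, every matrix $E$ and every vector-valued signal $f$ then satisfy
$$\|Ef\|_1\le2\|E\|_{\infty\to1}\|f\|_\infty .\tag{17}$$

### C.1 Node Level Results

Define
$$T(k)=\max_i\ \max_{(V_c)}\ \sum_c\|\mathbf 1_{V_c}E_iJ^\uparrow\|_{\infty\to1},$$
where $(V_c)$ ranges over the partitions of $V$ into at most $k$ sets. By (3) and $\|E_i\|_{\infty\to\infty}\le2$,
$$T(k)\le2,\qquad T(k)\le k^{1/q}\max_i\|E_iJ^\uparrow\|_{\infty\to q}\le k^{1/q}\delta_q.\tag{18}$$
Put $k_j=\min\{n,2^{(j+2)d}\}$ and $\Theta=\sum_{j\ge0}2^{-j}T(k_j)$.

**Lemma C.1.** *Let $\phi$ be a message function of the network. Let $\bar h$ be constant on clusters, with $\|\bar h\|_\infty\le R$ and $R\ge1$. Then, for every $i$,*
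$$\sum_v\mu_v\Big|\sum_u(E_i)_{vu}\,\phi(\bar h_v,\bar h_u)\Big|\le4BR\,\Theta .$$

*Proof.* Let $O$ be the projection associated with $\phi$. In the ball of radius $R$ in the range of $O$, choose $R2^{-j}$-nets $\mathcal N_j$ with $\mathcal N_0=\{0\}$. By volume comparison, we can take $|\mathcal N_j|\le(1+2^{j+1})^d\le2^{(j+2)d}$.

Fix a level $j_*$. Let $x_v^{j_*}$ be the point of $\mathcal N_{j_*}$ nearest to $O\bar h_v$. Successively, let $x_v^{j-1}$ be the point of $\mathcal N_{j-1}$ nearest to $x_v^j$. Ties are broken by a fixed rule. Then $x_v^j$ takes at most $k_j$ values, it determines $x_v^{j-1}$, and $|x_v^j-x_v^{j-1}|\le R2^{1-j}$.

Up to a uniform error $BR2^{-j_*}$, the message $\phi(\bar h_v,\bar h_u)$ equals
$$\phi(0,\bar h_u)+\sum_{j=1}^{j_*}\big[\phi(x_v^j,\bar h_u)-\phi(x_v^{j-1},\bar h_u)\big].$$
By (17), the first term contributes at most $2B(1+R)T(1)\le4BR\,T(k_0)$.

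For the $j$-th bracket, partition the receivers according to $x_v^j$. On each class, the bracket is a single function of $u$ that is constant on clusters and bounded by $BR2^{1-j}$. Applying (17) class by class bounds its contribution by $4BR\,2^{-j}T(k_j)$. Sum over $j$ and let $j_*\to\infty$. ∎

**Lemma C.2.** *We have $\|h^{(K)}-J^\uparrow\underline h^{(K)}\|_1\le C_\theta(\delta_1+\Theta)$.*

*Proof.* Heat kernels are stochastic and self-adjoint, so
$$\sum_u|\psi_i(L)_{vu}|\le1,\qquad\sum_v\mu_v|\psi_i(L)_{vu}|\le\mu_u,\tag{19}$$
and likewise on $\underline G$. By induction on the layer, all features on both graphs are bounded by some $R=R(K,M,B)\ge1$.

Let $e_k=\|h^{(k)}-J^\uparrow\underline h^{(k)}\|_1$. By (17),
$$e_0\le B\sum_i\|E_iXW_i\|_1\le2MB^2\delta_1 .$$

For $k\ge1$, write $h=h^{(k-1)}$, $\bar h=J^\uparrow\underline h^{(k-1)}$ and $\phi=\phi_{k,i}$. We have
$$(J^\uparrow\psi_i(\underline L)J^\downarrow)_{vu}=\psi_i(\underline L)_{[v][u]}\,\mu_u/\underline\mu_{[u]}.$$
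So the $i$-th fine aggregate at $v$ and the $i$-th coarse aggregate at $[v]$ differ by
$$\sum_u\psi_i(L)_{vu}\big[\phi(h_v,h_u)-\phi(\bar h_v,\bar h_u)\big]+\sum_u(E_i)_{vu}\,\phi(\bar h_v,\bar h_u).$$
By (19), the first sum has $\ell^1$ norm at most $2Be_{k-1}$. Lemma C.1 bounds the second. Hence
$$e_k\le(B+2MB^2)\,e_{k-1}+4MB^2R\,\Theta ,$$
and iteration proves the claim. ∎

### C.2 Graph Level Results

Since $\underline\mu_a=\sum_{v\in a}\mu_v$, we have $|F-\underline F|\le Be_K$. It remains to bound $\delta_1+\Theta$.

**Part (a).** We have $\delta_1\le\delta_q$. By (18) and $k_j\le n$, also $\Theta\le2n^{1/q}\delta_q$. If $q>d$, then
$$\Theta\le\delta_q\sum_{j\ge0}2^{-j}2^{(j+2)d/q}\le\frac{4\delta_q}{1-2^{d/q-1}}\le\frac{8q}{q-d}\,\delta_q .$$

**Part (b).** By (a), we may assume $\delta>0$. Put $x_j=2^{j+2}\delta^{2/d}$. By (18) with $q=2$,
$$\Theta\le4\delta^{2/d}\sum_{j\ge0}x_j^{-1}\min\{2,x_j^{d/2}\}\le4\delta^{2/d}\Big(\sum_{x_j\le1}x_j^{1/2}+\sum_{x_j>1}\frac2{x_j}\Big)\le30\,\delta^{2/d}.$$
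Also $\delta_1\le\delta\le2\delta^{2/d}$.

**Part (c).** Integrating (5) gives $\|E_iJ^\uparrow\|_{\infty\to q}\le C_0q\rho$ for every integer $q\ge2$. Choosing $q=2+\lceil\log k\rceil$ in (18) yields
$$T(k)\le eC_0\rho\,(3+\log k).$$
Since $\log k_j\le(j+2)\min\{d,\log n\}$, the sum $\Theta$ is at most an absolute constant times $\kappa\rho$.

Next, $E_i=E_iJ^\uparrow J^\downarrow+\psi_i(L)Q$. The norm $\|\cdot\|_{\infty\to1}$ is invariant under taking adjoints. So Lemma B.2 with $q=2$ gives
$$\|e^{-tL}Q\|_{\infty\to1}\le\|Qe^{-tL}\|_{\infty\to2}\le e^{-\lambda t}+20\rho .$$
Therefore
$$\delta_1\le(2C_0+20)\rho+\max_i\int e^{-\lambda t}\,|\hat\psi_i|(dt).$$
This proves (6) when $\kappa\rho\le1$. When $\kappa\rho>1$, use $\delta_1+\Theta\le6$. ∎

## Appendix D: Lower Bounds

Fix a heat mixture $\psi$, and put
$$c_j=\int e^{-t}\frac{t^j}{j!}\,\hat\psi(dt)>0 .$$
Then $\sum_jc_j=1$, $c_0=\psi(1)$ and $c_1=-\psi'(1)$. The function $\psi$ is convex, and $|\psi'|\le\sup_t te^{-t/2}\le1$ on $[\frac12,1]$. Hence
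$$\psi(1-x)-\psi(1)\ge c_1x\quad(0\le x\le1),\qquad\psi(1-x)-\psi(1)\le x\quad(0\le x\le\tfrac12).\tag{20}$$

### D.1 Graphs with One Light Cluster

Take a set $\mathcal Y$ of $k$ *leaves* and a set $\mathcal U$ called the *hub*, each with its uniform probability measure. Let $U$ be a stochastic $\mathcal Y\times\mathcal U$ matrix whose adjoint $U^*$ is also stochastic. Let $\Delta$ be the Laplacian of a graph on $\mathcal U$ with node weights $1/|\mathcal U|$ and gap at least $1/\rho$.

For $\varepsilon>0$, build a graph as follows. Leaves have weight $1/k$, and hub nodes have weight $\varepsilon/|\mathcal U|$. A leaf $v$ and a hub node $u$ are joined with weight $U_{vu}/k$. The edges within the hub are those of $\Delta$. Finally, divide all weights by $1+\varepsilon$. The Laplacian is
$$L=\begin{pmatrix}I&-U\\-\varepsilon^{-1}U^*&\varepsilon^{-1}(I+\Delta)\end{pmatrix}.$$

The clusters are the individual leaves and the hub. The hub has exit rate $1/\varepsilon$ and gap at least $1/(\rho\varepsilon)$. So for any $\lambda$, the partition is $(\rho,\lambda)$-separated once $\varepsilon$ is small. We give every hub node the mean of the leaf inputs.

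Let $\Pi$ be the averaging projection on $\mathcal Y$, and put $S=U(I+\Delta)^{-1}U^*$. This matrix is symmetric and stochastic. Let $F_*$ and $\underline F_*$ be the outputs of a basic network on $\mathcal Y$ with Laplacians $I-S$ and $I-\Pi$, respectively.

**Lemma D.1.** *As $\varepsilon\to0$, we have $F\to F_*$, $\underline F\to\underline F_*$ and*
$$\delta\to\delta_*:=\int\big\|e^{-t(I-S)}-e^{-t(I-\Pi)}\big\|_{2\to2}\,\hat\psi(dt).$$

*Proof.* Multiply the hub coordinates by $\sqrt\varepsilon$. Up to a scalar, this is an isometry onto $\ell^2(\mathcal Y)\oplus\ell^2(\mathcal U)$. It turns $L$ into a self-adjoint matrix $\tilde L$ with
$$(I+\tilde L)^{-1}=\begin{pmatrix}I&0\\0&\sqrt\varepsilon I\end{pmatrix}\begin{pmatrix}2I&-U\\-U^*&(1+\varepsilon)I+\Delta\end{pmatrix}^{-1}\begin{pmatrix}I&0\\0&\sqrt\varepsilon I\end{pmatrix}.$$
At $\varepsilon=0$, the matrix being inverted has the invertible Schur complement $2I-S$. So $(I+\tilde L)^{-1}\to(2I-S)^{-1}\oplus0$.

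For $t>0$, the function $e^{-tx}$ is a continuous function of $(1+x)^{-1}\in[0,1]$ that vanishes at $0$. Therefore $e^{-t\tilde L}\to e^{-t(I-S)}\oplus0$.

The coarse graph is the same construction with a one-point hub, for which $S=\Pi$. In the rescaled coordinates, $J^\uparrow$ and $J^\downarrow$ do not depend on $\varepsilon$ and act as the identity on the leaves. Dominated convergence now gives $\delta\to\delta_*$.

It also shows that the leaf block of $\psi(L)$ tends to $\psi(I-S)$. Both $\psi(L)$ and $\psi(I-S)$ are stochastic, so the entries from leaves to hub nodes tend to zero. Features on the hub are bounded, and its mass tends to zero. Hence $F\to F_*$, and likewise $\underline F\to\underline F_*$. ∎

Put $E=\psi(I-S)-\psi(I-\Pi)$. For a matrix $Y$ on $\mathcal Y$ and a set $\Gamma\subset\mathcal Y^2$, write $Y(\Gamma)=\frac1k\sum_{(v,u)\in\Gamma}Y_{vu}$.

**Lemma D.2.** *Suppose the leaf inputs lie in the unit ball of $\mathbb R^d$ and have pairwise distances at least $\sigma$, where $0<\sigma\le1$. For every nonempty $\Gamma\subset\mathcal Y^2$, there is a network (2) with*
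$$F_*-\underline F_*\ge c_0\sigma\,E(\Gamma)-2\|E\|_{2\to2}.$$

*Proof.* The features $\underline h=\psi(I-\Pi)X=c_0X+(1-c_0)\Pi X$ are $c_0\sigma$-separated. Define
$$\phi(x,y)=\max_{(v,u)\in\Gamma}\big(c_0\sigma-|x-\underline h_v|-|y-\underline h_u|\big)_+ .\tag{21}$$
This function is admissible in (2), and $\phi(\underline h_v,\underline h_u)=c_0\sigma\mathbf 1_\Gamma(v,u)$. All terms in (2) are nonnegative, so the absolute value can be dropped.

Let $h=\psi(I-S)X$. Since $\psi(I-S)$ is doubly stochastic, replacing $h$ by $\underline h$ in $F_*$ changes it by at most $2\|EX\|_1\le2\|E\|_{2\to2}$. After this replacement, the difference from $\underline F_*$ is exactly $c_0\sigma E(\Gamma)$. ∎

By volume comparison, the unit ball of $\mathbb R^d$ contains at least $\sigma^{-d}$ points at pairwise distances at least $\sigma$.

### D.2 Proof of Theorem 3.1

Let $p$ be an odd prime and $\mathcal Y=\mathbb F_p^2$. Choose $m=(p+1)/2$ of the $p+1$ directions, and let $\mathcal U$ consist of all affine lines in these directions. Set $U_{vu}=1/m$ if the point $v$ lies on the line $u$, and $U_{vu}=0$ otherwise. Then $U^*$ averages over the points of a line. Take $\Delta=\rho^{-1}(I-\Pi_{\mathcal U})$, where $\Pi_{\mathcal U}$ averages over $\mathcal U$. Put $\alpha=\rho/(1+\rho)$.

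Let $\Pi_j$ average along the lines in the $j$-th direction. Two lines in different directions meet in exactly one point, so $\Pi_i\Pi_j=\Pi$ for $i\ne j$. Thus $P_1=\sum_{j=1}^m(\Pi_j-\Pi)$ is a nonzero orthogonal projection with $P_1\Pi=0$, and
$$UU^*=\Pi+\frac1mP_1,\qquad S=\Pi+\frac\alpha mP_1 .$$
It follows that $\delta_*=\psi(1-\alpha/m)-\psi(1)$ and $E=\delta_*P_1$. By (20),
$$c_1\alpha/p\le\delta_*\le2\alpha/p.\tag{22}$$

Let $\Gamma$ be the support of $UU^*$. Each of its rows has $1+m(p-1)=(p^2+1)/2$ elements. So $(UU^*)(\Gamma)=1$ and $\Pi(\Gamma)\le\frac59$, which gives $E(\Gamma)\ge\frac49m\delta_*\ge\frac29p\,\delta_*$. By Lemma D.2,
$$F_*-\underline F_*\ge\big(\tfrac29c_0\sigma p-2\big)\,\delta_*.\tag{23}$$

**Part (a).** Take $\sigma=p^{-2/d}$. Since $d\ge3$, we have $\sigma p\to\infty$. For large $p$, inequalities (22) and (23) give $F_*-\underline F_*\ge c\,\delta_*^{2/d}$ with $c>0$ independent of $p$. By Lemma D.1, for each such $p$ we can choose $\varepsilon$ so that $F-\underline F$ and $\delta$ are within a factor of two of their limits.

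**Part (b).** For $j\ge1$, let $\mathcal B_j\subset\mathbb R^d$ be the ball with centre $(2^{-j},0,\dots,0)$ and radius $r_j=2^{-j}/10$. The concentric balls of radius $2r_j$ are disjoint. Choose odd primes $p_j\ge2^{j^2}$. In the example with $p=p_j$, place the inputs in $\mathcal B_j$ with separation $\sigma_j=r_jp_j^{-2/d}$. Let $\phi_j$ be the corresponding function (21).

The function $\phi=\sup_j\phi_j$ is admissible in (2). Each $\phi_j(x,y)$ vanishes unless $x$ lies in the doubled ball of $\mathcal B_j$. Hence $\phi(x,y)=\phi_j(x,y)$ for $x\in\mathcal B_j$. In the $j$-th example, all smoothed features are convex combinations of the inputs, so they lie in $\mathcal B_j$. Thus (23) holds for every $j$ with the same $\phi$.

Since $r_j=p_j^{-o(1)}$, choosing $\varepsilon$ as before gives $|F-\underline F|\ge\delta^{2/d+o(1)}$. Finally, $\delta_q\le\delta$ for $q\le2$, and Hölder's inequality gives $\delta_q\le2\delta^{2/q}$ for $q\ge2$. This proves the claims about the ratios. ∎

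### D.3 Proof of Theorem 6.2

It suffices to realize each of the two terms separately and take the better example.

**The term $\psi(\lambda)$.** Take one cluster of two nodes with weights $\frac12$, joined by an edge of weight $\lambda/4$. Its gap is $\lambda$ and its exit rate is zero. For $X=(1,-1)$, the network $F=\|\psi(L)X\|_1$ gives $F=\psi(\lambda)$ and $\underline F=0$.

**Bounded $\kappa$.** Use Appendix D.1 with $k=2$, $U=I$ and $\Delta=\rho^{-1}(I-\Pi)$. There are three clusters. For the leaf input $X=(1,-1)$, we have $SX=\alpha X$ with $\alpha=\rho/(1+\rho)$. The same network and (20) give
$$F_*-\underline F_*=\psi(1-\alpha)-\psi(1)\ge\tfrac{c_1}2\min\{1,\rho\}.$$
By Lemma D.1, this realizes the term $\min\{1,\kappa\rho\}$ whenever $\kappa$ is at most a constant $\kappa_0=\kappa_0(\psi)$, which we choose below.

**Large $\kappa$.** Let $\kappa>\kappa_0$. Decreasing $\rho$ only strengthens separation, so we may assume $\kappa\rho\le1$. Let $k$ be the largest perfect square not exceeding $\min\{2^d,n-1\}$. If $\kappa_0$ is large, then $k\ge16$ and $\kappa/2\le\log k\le\kappa$.

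We use the Margulis–Gabber–Galil expanders (Hoory et al., 2006, Theorem 8.2). For every perfect square $k$, there is an $8$-regular multigraph on $k$ nodes whose adjacency matrix $A_0$ has second largest eigenvalue at most $5\sqrt2$. Thus $\Delta_0=9(I-A_0/8)$ has gap at least one.

Take $U=I$ and $\Delta=\Delta_0/\rho$. There are $k+1\le n$ clusters, and $S=(I+\Delta_0/\rho)^{-1}$. We have $E=\sum_{j\ge1}c_j(S^j-\Pi)$. Writing each resolvent power as a Laplace transform gives
$$E=\int_0^\infty w(t)\,(e^{-t\Delta_0}-\Pi)\,dt,\qquad w(t)=\rho e^{-\rho t}\sum_{j\ge1}c_j\frac{(\rho t)^{j-1}}{(j-1)!}.$$
Here $c_1\rho e^{-\rho t}\le w(t)\le\rho$. In particular, $\|E\|_{2\to2}\le\rho$.

Let $\Gamma$ consist of the pairs at distance at most $r=\log k/(2\log9)$ in the expander. Each row of $\Gamma$ has at most $9^r=\sqrt k$ elements. Put $b(t)=(e^{-t\Delta_0}-\Pi)(\Gamma)$. We bound $b$ from below in two ways.

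- The walk generated by $-\Delta_0$ makes $9t$ jumps on average by time $t$. Let $t_0=r/36$. For $t\le t_0$, Markov's inequality gives $b(t)\ge\frac34-k^{-1/2}\ge\frac12$.
- For all $t$, we have $b(t)\ge-k^{-1/2}$. Every entry of $e^{-t\Delta_0}-\Pi$ has absolute value at most $e^{-t}$, so also $b(t)\ge-\sqrt k\,e^{-t}$. Splitting at $t=\log k$ shows that the negative part of $b$ has integral at most $(1+\log k)/\sqrt k\le2$.

Since $\kappa/320\le t_0\le\kappa\le1/\rho$, we obtain
$$E(\Gamma)\ge\Big(\frac{c_1\kappa}{640\,e}-2\Big)\rho .$$
As $k\le2^d$, Lemma D.2 applies with $\sigma=\frac12$ and gives
$$F_*-\underline F_*\ge\Big(\frac{c_0c_1\kappa}{1280\,e}-3\Big)\rho .$$
For $\kappa_0$ large in terms of $c_0c_1$, the right side is at least $c_0c_1\kappa\rho/(2560e)$. By Lemma D.1, half of this bound holds for $F-\underline F$ at all sufficiently small $\varepsilon$, and the partition is then $(\rho,\lambda)$-separated. ∎
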